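# WORST-CASE STRENGTH OF THE INTERVAL INEQUALITIES FOR LOT-SIZING WITH START-UP COSTS

Claude

*Autonomous unpublished manuscript*

The interval inequalities that Wolsey introduced for uncapacitated lot-sizing with start-up costs do not describe the convex hull of solutions. We ask how much they can miss. For nonnegative costs, we give an exact variational formula for the worst-case integrality gap over all horizons, and show that the gap lies between 133/108 > 1.231 and 5/4. We then show that a fractional solution with setup cost $C$ and start-up cost $F$ can be rounded at an extra cost of at most $\sqrt{F(C+F)}$, and that this is best possible. Finally, if each inequality may use $b$ of the additional terms that appear in the complete description, the gap is $1+1/(4b)+O(b^{-3/2})$.

---

A family of cutting planes that fails to describe a convex hull may still give a good bound on every instance. Here we show that this is so for a classical family for lot-sizing with start-up costs, and we measure the error.

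The problem is

$$\mathrm{OPT}=\min\{py+hs+cx+fz:\ (y,s,x,z)\in X\},\tag{1}$$

where $X$ is given, for $i=1,\dots,T$, by

$$s_{i-1}+y_i=d_i+s_i,\qquad y_i\le d_{iT}x_i,\qquad x_i-x_{i-1}\le z_i\le\min\{x_i,1-x_{i-1}\},$$

$$y_i,s_i\ge0,\qquad x_i,z_i\in\{0,1\}.$$

The variables $y,s,x,z$ represent production, stock, setups and start-ups. The demands $d_i$ are nonnegative, $s_0=s_T=0$, and $x_0\in\{0,1\}$ is given. We write $d_{il}=d_i+\dots+d_l$, $\ y(S)=\sum_{i\in S}y_i$ and $z(i,j]=z_{i+1}+\dots+z_j$. Throughout, $c,f\ge0$.

Let $L=\{1,\dots,l\}$, and let $S\subseteq L$ have maximal intervals $[\sigma_1,\tau_1],[\sigma_2,\tau_2],\dots$, from left to right. Wolsey (1989) introduced the valid *interval inequalities*

$$y(S)\le\sum_k\Big[d_{\sigma_kl}x_{\sigma_k}+\sum_{i=\sigma_k+1}^{\tau_k}d_{il}z_i\Big]+s_l,\tag{2}$$

or equivalently

$$y(L\setminus S)+\sum_k\Big[d_{\sigma_kl}x_{\sigma_k}+\sum_{i=\sigma_k+1}^{\tau_k}d_{il}z_i\Big]\ge d_{1l}.\tag{3}$$

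He gave a separation algorithm and an equivalent compact formulation, and conjectured that these inequalities give $\operatorname{conv}(X)$. His closing note reports a counterexample of van Hoesel. The remedy is to allow $x_{\sigma_k}$, for $k>1$, to be replaced by $z(\tau_{k-1},\sigma_k]$. We call such a replacement a *bridge*. Van Hoesel, Wagelmans and Wolsey (1994) proved that the inequalities with arbitrarily many bridges describe $\operatorname{conv}(X)$, and that the facility location formulation is tight. Pochet and Wolsey (1994) showed that inequalities with a single interval suffice under Wagner–Whitin costs. To our knowledge, the size of the error left by (2) under general costs has not been studied. Our viewpoint is that of Goemans (1995), who compared classes of traveling salesman inequalities by their worst-case strength.

Let $P_b$ be the linear relaxation of $X$ together with all the inequalities (2) having at most $b$ bridges, so that $P_0$ is Wolsey's relaxation. Let $\gamma_b$ be the least number such that

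$$\mathrm{OPT}\le\gamma_b\min\{py+hs+cx+fz:(y,s,x,z)\in P_b\}$$

for all horizons, all demands and all $p,h,c,f\ge0$. It is not obvious that $\gamma_0$ is finite. For example, the ordinary $(l,S)$ inequalities of Barany, Van Roy and Wolsey (1984) leave a ratio of at least $T$. To see this, take $x_0=0$, a single unit demand in period $T$, unit start-up costs and no other costs, and consider the point with $x_i=y_i=1/T$ for all $i$.

In Section 1 we give a rounding procedure, and in Section 2 we use it to derive an exact formula for $\gamma_b$. In Section 3 we prove that $133/108\le\gamma_0\le5/4$. In Section 4 we obtain a sharp additive bound that holds for production and storage costs of any sign. Finally, in Section 5 we find the rate at which $\gamma_b$ tends to 1.

## 1. ROUNDING A FRACTIONAL SOLUTION

We first decompose the variable costs by price level. Let

$$H_t=h_t+\dots+h_T,\qquad q_t=p_t+H_t,\qquad \underline q_l=\min_{t\le l}q_t,\qquad S_\theta=\{t:q_t\le\theta\}.$$

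All integrals below run over $\theta\in[\min_tq_t,\max_tq_t]$. For a nonempty set $S=\{j_1<\dots<j_n\}$ of periods, put $j_{n+1}=T+1$ and

$$\delta_k=d_{j_k,\,j_{k+1}-1},\qquad \delta_{ik}=\delta_i+\dots+\delta_k,\qquad u(S)=\delta_{1n}-y(S).$$

At any point of $P_0$ we have $u(S)=s_{j_1-1}+\sum_{t>j_1,\,t\notin S}y_t\ge0$. Eliminating the stocks gives $py+hs=\sum_tq_ty_t-\sum_lH_ld_l$, and therefore

$$py+hs=K+\int u(S_\theta)\,d\theta,\qquad\text{where } K=\sum_l(\underline q_l-H_l)d_l.\tag{4}$$

Note that $K\ge0$ when $p,h\ge0$.

Given multipliers $\beta\ge\alpha\ge1$, let $\bar x_t=\alpha x_t$ and $\bar z_t=\beta z_t$ for $t\ge1$, and let $\bar x_0=x_0$. Define

$$\rho_k=\bar x_{j_1}+\sum_{i<k}\min\{\bar x_{j_{i+1}},\ \bar z(j_i,j_{i+1}]\},\qquad \bar u(S)=\sum_{k=1}^n\delta_k(1-\rho_k)^+.$$

The next statement is essentially a form of the tightness theorem of van Hoesel, Wagelmans and Wolsey. Since the scaled vectors need not satisfy the constraints of $X$, we give a direct proof. It uses dependent rounding, a technique applied to lot-sizing without start-ups by Bertsimas, Teo and Vohra (1999).

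**Proposition 1.** *For every point of $P_0$ and all $\beta\ge\alpha\ge1$,*

$$\mathrm{OPT}\le K+\int\bar u(S_\theta)\,d\theta+\alpha\,cx+\beta\,fz.$$

**Proof.** We associate a setup schedule with each point of $[0,1)$, and write $|\cdot|$ for Lebesgue measure. Let $O_t$ be the set of points whose schedule is set up in period $t$, with $|O_0|=x_0$. The *price* of a point after period $t$ is the least $q_i$ over its setup periods $1\le i\le t$, or $\infty$ if there are none.

We obtain $O_t$ from $O_{t-1}$ in two steps, using the prices after period $t-1$. First add a set of measure $\min\{\bar z_t,1-|O_{t-1}|\}$, taking points of highest price first. Then, if the measure exceeds $\bar x_t$, reduce it to $\bar x_t$, removing points of lowest price first. Thus $|O_t|\le\bar x_t$ and $|O_t\setminus O_{t-1}|\le\bar z_t$, so the mean fixed cost is at most $\alpha cx+\beta fz$.

Fix $\theta$, and let $U_t$ be the set of points whose price after period $t$ exceeds $\theta$. The two priority rules give

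$$|O_t\cap U_{t-1}|=\min\{|U_{t-1}|,\ \bar x_t,\ |O_{t-1}\cap U_{t-1}|+\bar z_t\}.$$

If $t\notin S_\theta$ then $U_t=U_{t-1}$, and otherwise $U_t=U_{t-1}\setminus O_t$. Since $\min\{1,\bar x_t\}\le\bar x_{t-1}+\bar z_t$, induction on $t$ yields

$$|O_t\cap U_{t-1}|=\min\{|U_{t-1}|,\ \bar x_t,\ \bar z(j,t]\}.$$

Here $j$ is the last element of $S_\theta$ before $t$, and the third term is absent if there is no such element. Hence, for $S=S_\theta$,

$$|U_l|=(1-\rho_k)^+\qquad\text{when } j_k\le l<j_{k+1}.\tag{5}$$

Take $\theta=\max_tq_t$. If $d_{1l}>0$, then (3) with $S=L$ gives $x_1+z(1,l]\ge1$. As $z\le x$, this implies $\rho_l\ge1$. So almost every schedule has a setup no later than each positive demand.

Let each schedule produce every demand $d_l$ in one of its setup periods $i\le l$ with least $q_i$. The mean variable cost is $K+\sum_ld_l\int_{\theta\ge\underline q_l}|U_l|\,d\theta$. By (5), this equals $K+\int\bar u(S_\theta)\,d\theta$. ∎

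It remains to compare $\bar u(S)$ with $u(S)$. Given $S$ and a subset $J\subseteq\{1,\dots,n-1\}$, put

$$a_0=x_{j_1},\qquad a_k=\begin{cases}z(j_k,j_{k+1}]&k\in J,\\ x_{j_{k+1}}&k\notin J,\end{cases}\qquad(1\le k<n),$$

and

$$R_k=a_0+\dots+a_{k-1},\qquad e_{km}=\min\{a_k\delta_k,\ R_k\delta_{k+1,m}\}\quad(1\le k<m\le n).\tag{6}$$

We will use the identity

$$\sum_{k=1}^mR_k\delta_k=\sum_{k=0}^{m-1}a_k\delta_{k+1,m}.\tag{7}$$

**Proposition 2.** *At every point of $P_b$, for all $S$ and $J$, all $1\le m\le n$, and every index set $B$ with $|B|\le b$,*

$$u(S)\ge\sum_{k\le m}\delta_k(1-R_k)-\sum_{k\in J\setminus B,\ k<m}e_{km}.$$

**Proof.** The constraints $x_i\le x_{i-1}+z_i$ give $x_{j_k}\le R_k$ by induction on $k$. Let $l=j_{m+1}-1$. We apply (2) to a set consisting of $j_1,\dots,j_m$ and some of the gaps between them.

Period $j_1$ contributes $a_0\delta_{1m}$ to the right-hand side. For $k<m$, consider the contribution of the periods in $(j_k,j_{k+1}]$. If $j_{k+1}=j_k+1$, it is $\delta_{k+1,m}z_{j_{k+1}}\le a_k\delta_{k+1,m}$. Otherwise there are three cases.

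**Case 1.** $k\notin J$. Leave the gap out. The contribution is $a_k\delta_{k+1,m}$.

**Case 2.** $k\in J\cap B$. Leave the gap out and use a bridge. The contribution is again $a_k\delta_{k+1,m}$.

**Case 3.** $k\in J\setminus B$. Including the gap contributes at most $a_k\delta_{km}$. Leaving it out contributes at most $R_{k+1}\delta_{k+1,m}$. The better choice contributes at most $a_k\delta_{k+1,m}+e_{km}$.

By (7) and $y\ge0$,

$$y(\{j_1,\dots,j_m\})\le\sum_{k\le m}R_k\delta_k+\sum_{k\in J\setminus B,\ k<m}e_{km}+s_l.$$

Total production after period $l$ is $\delta_{m+1,n}-s_l$. Adding this bound for the remaining periods of $S$ gives the claim. ∎

## 2. A FORMULA FOR THE GAP

A *staircase* consists of nonnegative numbers $\delta_1,\dots,\delta_n$ with $\delta_{1n}>0$, and nonnegative numbers $a_0,\dots,a_n$ with sum 1. Define $R_k$ and $e_{km}$ by (6). Let $E^b_m$ be the sum of $e_{1m},\dots,e_{m-1,m}$ after the $b$ largest terms are deleted, or zero if none remain. Put

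$$G^b_m=E^b_m+\sum_{k>m}\delta_k(1-R_k),\qquad \varepsilon_b=\sup\ \frac{\min_{1\le m\le n}G^b_m}{\delta_{1n}},$$

where the supremum is over all staircases. Section 3 shows, independently of this section, that $\varepsilon_b\le\varepsilon_0\le1/5$.

Every staircase gives rise to a lot-sizing instance.

**Proposition 3.** *Given a staircase, let $\Delta=\delta_{1n}$. There is an instance with $T=2n+2$, nonnegative costs and $\mathrm{OPT}\ge\Delta$, in which $P_b$ contains a point of cost $\Delta-\min_mG^b_m$. At this point*

$$cx=a_0\Delta,\qquad fz=\sum_{k=1}^{n-1}a_k\delta_{k+1,n}.$$

**Proof.** The nonzero demands are $d_{2k+1}=\delta_k$ for $1\le k\le n$, and $d_T=\Delta$. The nonzero costs are

$$p_t=1\ \ (t\text{ odd}),\qquad c_2=\Delta,\qquad f_{2k+1}=f_{2k+2}=\delta_{k+1,n}\ \ (1\le k<n).$$

Consider an integer solution, and let $k\le n$ be least with $x_{2k}=1$. If there is no such $k$, production costs at least $\Delta$. If $k=1$, the solution pays $c_2=\Delta$. Otherwise it pays at least $\delta_{1,k-1}$ for production, and $\delta_{kn}$ for a start-up in period $2k-1$ or $2k$. Hence $\mathrm{OPT}\ge\Delta$.

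For the fractional point take

$$x_1=x_T=1,\qquad x_2=R_1,\qquad x_{2k+1}=x_{2k+2}=R_{k+1}\ \ (1\le k<n),\qquad x_{2n+1}=0,$$

and $z_i=(x_i-x_{i-1})^+$. Thus $z_{2k+1}=a_k$ for $1\le k<n$, and $z_T=1$. The nonzero production quantities are

$$y_1=\max_m\Big\{\sum_{k\le m}\delta_k(1-R_k)-E^b_m\Big\},\qquad y_{2k}=a_{k-1}\Delta\ \ (1\le k\le n),\qquad y_T=2\Delta-y_1-R_n\Delta.$$

Clearly $0\le y_1\le\Delta$. By (7), $\sum_kR_k\delta_k+E^b_n\le R_n\Delta$, so $y_1\ge\Delta-R_n\Delta$. Thus $0\le y_T\le\Delta$, and total production equals total demand.

We verify (3) with at most $b$ bridges. Each period of $L$ contributes one nonnegative term to the left-hand side. If $1\in S$, the term $d_{1l}x_1$ suffices, so suppose that period 1 contributes $y_1$.

First let $l<T$ and $m=\lfloor(l-1)/2\rfloor$, so that $d_{1l}=\delta_{1m}$. We may assume $m\ge1$. Period 2 contributes at least $a_0\delta_{1m}$. For $1\le k<m$, consider the pair of periods $2k+1$ and $2k+2$.

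- If $2k+2\notin S$, the pair contributes at least $y_{2k+2}\ge a_k\delta_{km}$.
- If $2k+1\in S$, it contributes at least $d_{2k+1,l}z_{2k+1}=a_k\delta_{km}$.
- Otherwise $2k+2$ begins an interval. It contributes $R_{k+1}\delta_{k+1,m}$ without a bridge, and at least $a_k\delta_{k+1,m}$ with one.

So each pair contributes at least $a_k\delta_{k+1,m}+e_{km}$, except that $e_{km}$ may be lost for at most $b$ pairs. The total is at least $y_1+\sum_{k\le m}R_k\delta_k+E^b_m\ge\delta_{1m}$.

Now let $l=T$. Every coefficient $d_{iT}$ is at least $\Delta$. So period 2 contributes at least $y_2$, the $k$th pair at least $y_{2k+2}$, and period $T$ at least $y_T$. The total is at least $d_{1T}$.

The constraints $s\ge0$ and $y_i\le d_{iT}x_i$ are special cases of (2), so the point lies in $P_b$. By (7), its cost is $y_1+\sum_kR_k\delta_k=\Delta-\min_mG^b_m$. ∎

**Proposition 4.** *For every $b\ge0$, $\ \gamma_b=1/(1-\varepsilon_b)$.*

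**Proof.** Let $\gamma=1/(1-\varepsilon_b)$. Proposition 3 gives $\gamma_b\ge\gamma$.

Conversely, take a point of $P_b$ and let $\alpha=\beta=\gamma$. By (4), Proposition 1 and $K\ge0$, it suffices to show that $\bar u(S)\le\gamma u(S)$ for every $S$.

Let $J=\{k:z(j_k,j_{k+1}]\le x_{j_{k+1}}\}$, so that $\rho_k=\gamma R_k$. Let $N$ be the number of indices $k$ with $\rho_k<1$. If $N=0$ or $\delta_{1N}=0$, then $\bar u(S)=0$ and we are done. Otherwise $\delta_1,\dots,\delta_N$ and $a_0,\dots,a_{N-1},1-R_N$ form a staircase. Choose $m\le N$ for which this staircase has $G^b_m\le\varepsilon_b\delta_{1N}$. Apply Proposition 2 with $B$ indexing the terms deleted from $E^b_m$. This gives

$$u(S)\ge\sum_{k\le N}\delta_k(1-R_k)-G^b_m\ge\sum_{k\le N}\delta_k(1-\varepsilon_b-R_k)=\bar u(S)/\gamma.\qquad∎$$

## 3. THE GAP OF THE INTERVAL INEQUALITIES

In this section $b=0$, and we write $G_m$ for $G^0_m$.

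**Proposition 5.** *We have $25/133\le\varepsilon_0\le1/5$. Consequently*

$$133/108\le\gamma_0\le5/4.$$

**Proof.** The staircase $\delta=(2,5,5,2)$, $a=(1,5,6,2,5)/19$ has $(G_1,\dots,G_4)=(110,50,50,50)/19$. Hence $\varepsilon_0\ge50/(19\cdot14)=25/133$. The corresponding instance has ten periods.

For the upper bound we may assume, by continuity and scaling, that all $\delta_k>0$ and $\delta_{1n}=5$. We must find an $m$ with $G_m\le1$. Let $r$ be least with $\delta_{1r}\ge4/3$, and put

$$t=\delta_{1,r-1}<4/3,\qquad D=\delta_{r+1,n}\le11/3,\qquad \pi(t)=t(5-t)/5<1.$$

We treat the indices before $r$ and after $r$ separately, and then choose $m\ge r$ at random.

**Step 1. The indices before $r$.** We claim that

$$\sum_{k<r}e_{km}\le R_r\,\pi(t)\qquad\text{for all }m\ge r.\tag{8}$$

As $e_{km}\le e_{kn}$, it suffices to prove by induction that $\sum_{i\le k}e_{in}\le R_{k+1}\pi(\delta_{1k})$ for $0\le k<r$. The case $k=0$ is trivial. For $k\ge1$ put $t'=\delta_{1,k-1}$, $t''=\delta_{1k}$ and

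$$\mu=\frac{\pi(t'')-\pi(t')}{5-t''}=\frac{\delta_k(5-t'-t'')}{5(5-t'')}\in[0,1].$$

Since $e_{kn}\le(1-\mu)a_k\delta_k+\mu R_k(5-t'')$, the induction hypothesis gives

$$\sum_{i\le k}e_{in}\le R_k\pi(t'')+a_k(1-\mu)\delta_k.$$

The induction is completed by

$$\pi(t'')-(1-\mu)\delta_k=\frac{t'}5\Big(5-t''-\delta_k-\frac{\delta_k^2}{5-t''}\Big)\ge0,$$

which holds because $\delta_k\le t''<4/3$.

If $r=n$, then (8) gives $G_n\le1$. From now on $r<n$.

**Step 2. The indices after $r$.** We define continuous nondecreasing functions $\phi_n,\dots,\phi_r$ on $[0,1]$, starting from $\phi_n=0$. Given $\phi_j$ with $j>r$, let $\theta_j$ be the least $\theta\in[0,1]$ with $(1-\theta)\delta_j\le\phi_j(\theta)$, and put

$$\phi_{j-1}(\lambda)=\lambda\delta_j+\phi_j(\max\{\lambda,\theta_j\}).$$

Note that $\theta_n=1$. Let $\kappa=3/11$ and $g(\lambda)=\lambda+\kappa(1-\lambda)^2$. We claim that

$$\phi_j(\lambda)\le g(\lambda)\,\delta_{j+1,n}\qquad(r\le j\le n).\tag{9}$$

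This holds for $j=n$. Suppose that it holds for some $j>r$. If $\lambda\ge\theta_j$, it follows for $j-1$ from $\lambda\le g(\lambda)$.

Otherwise let $\theta=\theta_j>\lambda$. Then $\phi_j(\theta)=(1-\theta)\delta_j$. So $\phi_{j-1}(\lambda)=(\lambda+1-\theta)\delta_j$, and by induction $\delta_{j+1,n}\ge(1-\theta)\delta_j/g(\theta)$. It is therefore enough to show that

$$\lambda+1-\theta\le g(\lambda)\Big(1+\frac{1-\theta}{g(\theta)}\Big),$$

that is, $(1-\theta)(g(\theta)-g(\lambda))\le\kappa(1-\lambda)^2g(\theta)$. Write $\eta=1-\lambda$ and $1-\theta=\xi\eta$, where $0\le\xi<1$. After division by $\eta^2$, the inequality becomes

$$\xi(1-\xi)+\xi^2\cdot\kappa\eta\,(\xi-\kappa\eta)\le\kappa.$$

The left-hand side is at most $\xi-\xi^2+\xi^4/4$. This polynomial has derivative $(1-\xi)(1-\xi-\xi^2)$, so its maximum on $[0,1]$ is at $\xi=(\sqrt5-1)/2$. The maximum is $(5\sqrt5-9)/8$, which is less than $3/11$ because $5\cdot55^2<123^2$. This proves (9).

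**Step 3. A random index.** Let $\omega=(1-1/\delta_r)^+$. If $\phi_r(\omega)\le1$, put $\lambda=\omega$. Otherwise choose $\lambda<\omega$ with $\phi_r(\lambda)=1$, which is possible since $\phi_r(0)\le\kappa D\le1$. In both cases

$$\phi_r(\lambda)\le1,\qquad \psi:=\phi_r(\omega)-\phi_r(\lambda)\le(g(\omega)D-1)^+.\tag{10}$$

Put $\Lambda_r=\lambda$, and $\Lambda_j=\max\{\Lambda_{j-1},\theta_j\}$ for $j>r$. Then $\Lambda_n=1$, and

$$\phi_j(\Lambda_j)=\sum_{k>j}\Lambda_{k-1}\delta_k\quad(j\ge r),\qquad (1-\Lambda_j)\delta_j\le\phi_j(\Lambda_j)\quad(j>r).\tag{11}$$

Let $W$ be uniform on $(0,1]$, and let $M$ be the least $j\ge r$ with $W\le\Lambda_j$.

Consider first the terms of $G_M$ with index greater than $r$. Use $e_{jM}\le a_j\delta_j$ and $1-R_k=a_k+\dots+a_n$. By (10) and (11), the expected sum of these terms is at most

$$\sum_{j>r}a_j\Big[(1-\Lambda_j)\delta_j+\sum_{k=r+1}^j\Lambda_{k-1}\delta_k\Big]\le\phi_r(\lambda)\sum_{j>r}a_j\le\sum_{j>r}a_j.$$

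The term with index $r$ is $e_{rM}$, or zero if $M=r$. Bound it by $a_r\delta_r$ when $W>\omega$, and by $R_r\delta_{r+1,M}$ when $W\le\omega$. Its expectation is then at most

$$(1-\omega)\delta_ra_r+R_r\sum_{k>r}(\omega-\Lambda_{k-1})^+\delta_k\le a_r+R_r\psi.$$

Here the sum equals $\psi$ by (11), because the sequence started from $\omega$ instead of $\lambda$ is $\max\{\omega,\Lambda_j\}$. Together with (8), these bounds give

$$\mathbb E\,G_M\le R_r\,(\pi(t)+\psi)+(1-R_r).$$

**Step 4. The inequality $\pi(t)+\psi\le1$.** This is clear if $\psi=0$. Otherwise $\omega>0$, and by (10) we need $g(\omega)D+\pi(t)\le2$. Put $w=1/\delta_r\in(0,1)$ and $\bar g=g(\omega)=1-w+\kappa w^2$. Since $D=5-1/w-t$,

$$\bar gD+\pi(t)=\bar g\,(5-1/w)+(1-\bar g)t-t^2/5\le\bar g\,(5-1/w)+\tfrac54(1-\bar g)^2.$$

Denote the last expression by $Q$. Expansion gives

$$w(2-Q)=\Big(1-2w+\frac{6w^2}{11}\Big)^2+\frac{w^2(88-209w+141w^2)}{484}+\frac{45w^4(1-w)}{484}.$$

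Each term is nonnegative, the second because $209^2<4\cdot88\cdot141$. Hence $Q\le2$, so $\mathbb E\,G_M\le1$ and some $G_m$ is at most 1. The bounds on $\gamma_0$ follow from Proposition 4. ∎

Separating a point from $\operatorname{conv}(X)+\mathbb R^{4T}_+$ gives a geometric form of the result. Every point of $P_0$, multiplied by $5/4$, dominates a point of $\operatorname{conv}(X)$ coordinatewise.

## 4. A SHARP BOUND IN TERMS OF THE FIXED COSTS

The ratio $\gamma_0$ depends on the assumption $p,h\ge0$. The next bound does not, so it also applies when $p$ and $h$ contain Lagrange multipliers of either sign.

**Proposition 6.** *Let $c,f\ge0$, and let $p,h$ be arbitrary.*

a. *If a point of $P_0$ has total cost $V$, setup cost $C=cx$ and start-up cost $F=fz$, then*
$$\mathrm{OPT}\le V+\sqrt{F(C+F)}.$$

b. *For every $\nu>0$ there is a sequence of instances with nonnegative costs, and of points of $P_0$, along which $F/C\to\nu$ and $(\mathrm{OPT}-V)/\sqrt{F(C+F)}\to1$.*

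**Proof.** a. Fix $v>0$, and let $\alpha=1+v$ and $\beta=1+v+1/(4v)$. Given $S$, let $J=\{k:\bar z(j_k,j_{k+1}]\le\bar x_{j_{k+1}}\}$. We have

$$e_{km}\le\sqrt{(R_k\delta_k)(a_k\delta_{k+1,m})}\le vR_k\delta_k+\frac{a_k\delta_{k+1,m}}{4v}.$$

Hence, by (7), for every $m$,

$$\sum_{k\le m}R_k\delta_k+\sum_{k\in J,\ k<m}e_{km}\le\alpha\sum_{k=0}^{m-1}a_k\delta_{k+1,m}+\frac1{4v}\sum_{k\in J,\ k<m}a_k\delta_{k+1,m}=\sum_{k\le m}\rho_k\delta_k.$$

Take $m$ to be the number of indices with $\rho_k<1$. Proposition 2 gives $u(S)\ge\bar u(S)$, and this is trivial if $m=0$. By (4) and Proposition 1,

$$\mathrm{OPT}\le V+v(C+F)+\frac F{4v}.$$

Now take the infimum over $v>0$.

b. For $0<w\le1$, consider the staircase with

$$\delta_{kn}=\Big(\frac w{1+w}\Big)^{k-1},\qquad R_k=R_1(1+w)^{k-1}\qquad(1\le k\le n).\tag{12}$$

For $k<n$ we have $a_k=wR_k$ and $\delta_k=\delta_{k+1,n}/w$. So both expressions in the definition of $e_{kn}$ equal $R_1w^k/(1+w)$.

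Choose $R_1>0$ so small that $R_n\le1/2$ and $E^0_n\le\delta_n/2$. For $m<n$ we have $G^b_m\ge\delta_n(1-R_n)\ge\delta_n/2$, and therefore $\min_mG^b_m=E^b_n$ for every $b$. With $b=0$, the point of Proposition 3 satisfies

$$C=R_1,\qquad F=wE^0_n,\qquad \mathrm{OPT}-V\ge E^0_n=C\,\frac{w+\dots+w^{n-1}}{1+w}.$$

Take $w^2=\nu/(1+\nu)$ and let $n\to\infty$. Then $F/C\to w^2/(1-w^2)=\nu$, and

$$\frac{E^0_n}{\sqrt{F(C+F)}}=\frac1w\sqrt{\frac F{C+F}}\to1.$$

Together with part a, this proves the claim. ∎

Part a applies in particular to an optimal solution of the linear program. Part b concerns feasible points, which need not be optimal.

Since $\sqrt{F(C+F)}\le C+F$, separation from $\operatorname{conv}(X)+(\{0\}^{2T}\times\mathbb R_+^{2T})$ gives the following consequence. For every $(y,s,x,z)\in P_0$ there is a point $(y,s,x',z')\in\operatorname{conv}(X)$, with the same production and stocks, such that $x'\le2x$ and $z'\le2z$.

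## 5. ADDING A FEW BRIDGES

Finally we consider the relaxations between $P_0$ and $\operatorname{conv}(X)$. The two measures of error behave differently: the gap tends to 1 uniformly in $T$, but the factor 2 just obtained does not improve.

**Proposition 7.** a. *For $b\ge1$,*

$$\frac1{4(\sqrt b+1)^2}\le\varepsilon_b\le\frac1{4b}.$$

*Hence $\gamma_b=1+1/(4b)+O(b^{-3/2})$.*

b. *For every $b\ge0$ and $\alpha<2$, there are an instance and a point $(y,s,x,z)\in P_b$ such that no point $(y,s,x',z')\in\operatorname{conv}(X)$ has $x'\le\alpha x$ and $z'\le\alpha z$.*

**Proof.** a. Scale so that $\delta_{1n}=1$. By the Cauchy–Schwarz inequality,

$$\sum_k\sqrt{e_{kn}}\le\sum_k\sqrt{a_k\delta_k}\le1.$$

If no term remains in $E^b_n$, then $G^b_n=0$. Otherwise let $\mu^2$ be the largest remaining term. The square roots of the deleted terms sum to at least $b\mu$, so

$$G^b_n=E^b_n\le\mu(1-b\mu)\le\frac1{4b}.$$

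For the lower bound, take $n=2b+1$, $A=2b+1+\sqrt b$, and

$$\delta=(1,\dots,1,\sqrt b),\qquad a=(1,\dots,1,\sqrt b)/A.$$

Each of the $2b$ terms $e_{kn}$ equals $1/A$, so $G^b_n=b/A$. For $m<n$ we have $G^b_m\ge\delta_na_n=b/A$. Therefore

$$\varepsilon_b\ge\frac b{A(2b+\sqrt b)}\ge\frac b{(2b+2\sqrt b)^2}=\frac1{4(\sqrt b+1)^2}.$$

The estimate for $\gamma_b$ follows from Proposition 4.

b. Use the staircase (12) with $w=1$, $n>b+1$ and $R_1$ chosen as there. Every $e_{kn}$ equals $C/2$. The point of $P_b$ given by Proposition 3 has

$$C+F=(n+1)C/2,\qquad \mathrm{OPT}-V\ge E^b_n=(n-1-b)C/2.$$

A point $(y,s,x',z')$ as in the statement would give $\mathrm{OPT}-V\le(\alpha-1)(C+F)$. This fails for large $n$. ∎

We have not determined the exact value of $\gamma_0$. Proposition 4 expresses it as the value of a variational problem, and the bounds of Proposition 5 differ by $1/54$. We also note that our upper bounds use the whole family (2). They apply to Wolsey's equivalent compact formulation when it is added to the linear relaxation of $X$, but they make no claim about the short single-interval inequalities used in his computations.
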